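# Convergence and Impossibility Theorems for Learning Optimal Policies and Return Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can approach the optimal expected return without its behavior ever settling. For a known Markov decision process (MDP), the temperature decoupling gambit of Jhaveri et al. makes policies and return distributions converge to those of one distinguished optimal policy. We determine when convergence can be achieved from samples, and what it costs.

From ordinary trajectories it cannot be guaranteed. Every algorithm whose expected return always becomes optimal has oscillating return distributions in some two-action MDP with a continuous transition density. If the learner may act twice from a visited state, then a single algorithm converges almost surely in every Borel MDP with finitely many actions, and for general action spaces under a coverage condition.

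We also find the minimax rate of convergent learning, up to an arbitrarily slowly growing factor. Among learners that converge in all $\alpha$-smooth MDPs on $[0,1]^d$, the best suboptimality in $\beta$-smooth MDPs, $\beta\ge\alpha$, is $n^{-s/(2s+d)}$. Here $s=\min\{\beta,2\alpha\}$ with one draw per state, $s=\min\{\beta,\max\{2\alpha,d/2\}\}$ with any fixed larger number, and $s=\beta$ with unlimited draws. A gambit whose temperature is set from data attains all three rates.

## 1 Introduction

Optimal policies agree on expected return and may disagree on everything else, including the risks they take. An algorithm that keeps moving among them has no limiting behavior to inspect or evaluate. In distributional reinforcement learning (RL), this appears as the failure of the control iterates to converge [3].

Jhaveri, Wiltzer, Shafto, Bellemare and Meger [10] gave a remedy for known MDPs. They compute action-values at a temperature $\sigma$ and play the Boltzmann policy at a much larger temperature $\tau$. As both vanish, the policy converges to the reference policy restricted to optimal actions. For discrete actions, its return distribution converges too. The argument works because the error in the action-values is known to be $O(\sigma)$, so $\tau$ can be chosen to dominate it. They leave open how to choose temperatures quantitatively and how to bring the method into RL algorithms.

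A learner generally does not know the size of its error. In this work, we show that this obstructs every algorithm, whether or not it uses a temperature. On a continuous state space, no method that learns from trajectories can guarantee both optimal expected returns and convergent return distributions. This holds even if the method may choose its limit, and choose it at random.

We then show that one additional draw removes the obstruction. Two successors of the same state–action pair let the learner certify a bound on its error, and it can decouple the temperature from that bound. The resulting policies and return distributions converge almost surely, with no regularity assumption on the MDP.

Finally, we determine the price of convergence under smoothness assumptions. In every sampling regime, the best rate for a convergent learner is the larger of the estimation error and the smallest error that the data can certify. The second can exceed the first by a polynomial factor. Our lower bounds allow any limit, while our algorithms converge to the limit of [10]. So asking for that diversity-preserving limit does not change the exponent.

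## 2 Preliminaries

All spaces are Borel subsets of Euclidean spaces, and all maps are measurable. We write $\|\mu-\mu'\|_{\rm TV}=\sup_{\mathsf E}|\mu(\mathsf E)-\mu'(\mathsf E)|$, and $W_1$ for the 1-Wasserstein distance. For $\alpha>0$, $C^\alpha$ is the Hölder space on $[0,1]^d$, and $C^0$ is the space of continuous functions. Each $C^\alpha$ norm dominates the supremum norm.

### 2.1 Markov Decision Processes and Temperature Decoupling

An MDP consists of a state space $\mathsf X$, an action space $\mathsf A$, a transition kernel $P$, a reward $r$ with $|r|\le1$, a discount $\gamma\in(0,1)$ and an initial law $\nu$. Put $B=(1-\gamma)^{-1}$. A policy $\pi$ is a kernel from $\mathsf X$ to $\mathsf A$. Its *return distribution* $\eta^\pi$ is the law of $\sum_t\gamma^tr(X_t,A_t)$ when $X_0\sim\nu$. Returns lie in $[-B,B]$, so weak and Wasserstein convergence coincide.

Fix a reference policy $\pi^{\rm ref}$. Following [10], let $q^\star$ be the unique bounded solution of
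$$q^\star=r+\gamma Pv^\star,\qquad v^\star(x)=\operatorname{ess\,sup}_{\pi^{\rm ref}_x}q^\star(x,\cdot).$$
When $\mathsf A$ is finite we take $\pi^{\rm ref}$ uniform, so that these are the usual optimal values. By telescoping, the suboptimality of $\pi$ is
$$\operatorname{Sub}(\pi):=\int v^\star d\nu-\int z\,d\eta^\pi(z)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[v^\star(X_t)-q^\star(X_t,A_t)\big].\tag{1}$$
Let $\mathsf N(x)=\{a:q^\star(x,a)=v^\star(x)\}$.

**Assumption 2.1.** $p:=\inf_x\pi^{\rm ref}_x(\mathsf N(x))>0$.

This is the zero-temperature form of the coverage assumption in [10]. It holds automatically when $\mathsf A$ is finite. The *optimality-filtered* policy of [10] is $\pi^\star_x=\pi^{\rm ref}_x(\,\cdot\mid\mathsf N(x))$. With $\nu^\star_t$ the law of $X_t$ under $\pi^\star$, we measure distance to it by
$$D(\pi)=\sum_{t\ge0}\gamma^t\int\|\pi_x-\pi^\star_x\|_{\rm TV}\,d\nu^\star_t(x).$$
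The Boltzmann policy of $q$ at temperature $\tau$ is $(\mathcal G_\tau q)_x\propto e^{q(x,\cdot)/\tau}\pi^{\rm ref}_x$. The following facts are variants of estimates in [10].

**Lemma 2.2.** Under Assumption 2.1:

1. $W_1(\eta^\pi,\eta^{\pi^\star})\le2B\,D(\pi)$ for every policy $\pi$.
2. $D(\mathcal G_\tau q^\star)\to0$ as $\tau\to0$.
3. For bounded $q,q'$, the distance $\|(\mathcal G_\tau q)_x-(\mathcal G_\tau q')_x\|_{\rm TV}$ is at most $\tau^{-1}\sup_a|q-q'|(x,a)$. If $|q|,|q'|\le B$, it is also at most $\tau^{-1}e^{2B/\tau}\int|q-q'|(x,\cdot)\,d\pi^{\rm ref}_x$.

For finite $\mathsf A$ with $|\mathsf A|\ge2$ and for $L\ge1$, let $\mathcal M^\alpha(L)$ be the following class. The state space is $[0,1]^d$, the law $\nu$ is uniform, and transitions have densities $P(x'\mid x,a)$. For all $a$ and $x'$, the functions $r(\cdot,a)$ and $P(x'\mid\cdot,a)$ have $C^\alpha$ norm at most $L$. Put $\mathcal M^\alpha=\bigcup_L\mathcal M^\alpha(L)$ and $\mathcal M^\infty=\bigcap_\alpha\mathcal M^\alpha$. The parameters $d$, $\mathsf A$ and $\gamma$ are arbitrary and fixed.

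### 2.2 Learning from Samples

**Definition 2.3.** Let $k\in\{1,2,\dots,\infty\}$. A *$k$-draw learner* knows $\mathsf X,\mathsf A,\gamma,\pi^{\rm ref}$ and makes adaptive, possibly randomized, requests of two kinds.

- It may request a new state from $\nu$.
- It may pick a state $x$ returned earlier and an action $a$, and receive $r(x,a)$ together with an independent sample from $P_{x,a}$.

The state returned by any one request may be used at most $k$ times. After $n$ requests, the learner outputs a policy $\hat\pi_n$ and a probability measure $\hat\eta_n$ on $[-B,B]$.

Thus $k=1$ is ordinary episodic RL, $k=2$ permits double sampling, and $k=\infty$ is a simulator that can be reset to any visited state.

**Definition 2.4.** A learner is *consistent* in an MDP if $\mathbb E\operatorname{Sub}(\hat\pi_n)\to0$. It is *stable* if the random measures $\eta^{\hat\pi_n}$ converge in distribution to some, possibly random, limit.

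Stability is a weak requirement, and it is the one our lower bounds use. Our upper bounds give $D(\hat\pi_n)\to0$, which implies both properties by Lemma 2.2. Return distributions can then be estimated by rollouts.

**Lemma 2.5.** Let $\pi^j$ be random policies and $m_j\ge j$. Let $\hat\eta^j$ be the empirical law of the returns of $m_j$ fresh episodes of $\pi^j$, each truncated after $m_j$ steps. Then $W_1(\hat\eta^j,\eta^{\pi^j})\to0$ almost surely.

All proofs are in the appendices.

## 3 Convergence from Samples: Two Draws Are Necessary and Sufficient

The main results of this section are Theorems 3.1 and 3.3. We begin with the obstruction.

**Theorem 3.1.** Consider any one-draw learner.

1. If it is consistent throughout $\mathcal M^\infty$, then it is unstable in some MDP of $\mathcal M^0$.
2. Suppose that, throughout $\mathcal M^\infty$, the $W_1$ distance from $\hat\eta_n$ to the set of return distributions of optimal policies tends to zero in probability. Then, in some MDP of $\mathcal M^0$, the estimates $\hat\eta_n$ do not converge in distribution.

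In particular, no estimator based on trajectories converges to an optimal return distribution throughout $\mathcal M^0$. By contrast, $q^\star$ can be estimated consistently on this class with one draw (Lemma C.2). The counterexamples have a known reward and only one consequential decision. In them, the learner alternates forever between a return that is almost always $0$ and one that is almost always $\pm\gamma$.

To see why, compare two situations. In the first, an action has a small advantage at most states. In the second, the same total advantage is concentrated on a fine, sparse set, and the actions are exactly tied elsewhere. Single draws cannot distinguish the two until they resolve the fine set. A consistent learner must commit to the action in the first situation, so it also commits at the tied states of the second. Infinitely many such layers, with alternating signs, prevent convergence.

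Two draws from one state reveal a second moment, which such concentration cannot hide. We now use this to construct a convergent learner.

Let $\mu=(1-\gamma)\sum_t\gamma^t\operatorname{law}(X_t,A_t)$ under $\pi^{\rm ref}$. It is sampled by following $\pi^{\rm ref}$ for a geometric time. An essential supremum is unstable under small average errors, so for integers $\ell\ge1$ we use the upper-tail mean [18]
$$V_\ell g(x)=\inf_{z\in\mathbb R}\Big\{z+\ell\int(g(x,a)-z)_+\,d\pi^{\rm ref}_x(a)\Big\},\qquad T_\ell g=r+\gamma PV_\ell g.$$

**Definition 3.2 (certified gambit).** Fix critics $g_1,g_2,\dots:\mathsf X\times\mathsf A\to[-B,B]$. At stage $m$, do the following.

1. Draw $Z_1,\dots,Z_m$ from $\mu$, and two successors $X_i^1,X_i^2$ of each $Z_i$.
2. For $j,\ell\le m$, compute
$$\hat E_m(j,\ell)=\frac1m\sum_{i=1}^m\prod_{c=1}^2\big(r(Z_i)+\gamma V_\ell g_j(X_i^c)-g_j(Z_i)\big).$$
3. Accept $(j,\ell)$ if $\hat E_m(j,\ell)+m^{-1/3}\le e^{-2\ell^2}$. Take an accepted pair with the largest $\ell$, and select $\mathcal G_\tau g_j$ with $\tau=\ell^{-1/2}$. If no pair is accepted, select $\pi^{\rm ref}$.
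4. Estimate the selected policy's return distribution from $m$ episodes of length $m$.

The learner outputs the results of its last completed stage.

**Theorem 3.3.** Suppose that Assumption 2.1 holds and $\inf_j\|g_j-q^\star\|_{L^1(\mu)}=0$. Then, almost surely,
$$D(\hat\pi_n)\to0,\qquad \eta^{\hat\pi_n}\to\eta^{\pi^\star},\qquad\hat\eta_n\to\eta^{\pi^\star}.$$
One fixed list of critics satisfies the condition in every MDP on $\mathsf X\times\mathsf A$. Hence a single two-draw learner converges in every MDP satisfying Assumption 2.1, and in every MDP if $\mathsf A$ is finite.

The learner does not need to know $p$. The critics may also be checkpoints of any other algorithm run on independent data. It suffices that a subsequence of them approaches $q^\star$, at any speed.

The two theorems identify the state spaces on which trajectories suffice.

**Corollary 3.4.** Let $2\le|\mathsf A|<\infty$. Some one-draw learner is consistent and stable in every MDP on $\mathsf X\times\mathsf A$ if and only if $\mathsf X$ is countable.

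With continuous actions, extra draws do not allow one to drop coverage.

**Proposition 3.5.** There is a class of six-state MDPs, with compact action space, uniform reference policy and transitions continuous in the action, on which no learner is both consistent and stable. This holds even for $k=\infty$.

## 4 The Price of Convergence

Any positive Hölder exponent makes convergence possible with one draw. We now ask how much it slows down learning. The answer is given by the matching bounds of Theorems 4.1 and 4.2.

Say that a learner has *rate $\rho_n$ on $\mathcal M^\beta$* if, for every $L$,
$$\sup_{\mathcal M^\beta(L)}\mathbb E\operatorname{Sub}(\hat\pi_n)=O(\rho_n).$$
Without stability, the optimal rate is $n^{-\beta/(2\beta+d)}$ for every $k$. It is attained by a one-draw learner that is also consistent on all of $\mathcal M^0$ (Lemmas C.1, C.2 and C.4).

Let $0\le\alpha\le\beta$ with $\beta>0$. We exclude $(\alpha,k)=(0,1)$, which Theorem 3.1 settles. Define $b_n$ and $s$ as follows.

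| Draws per state | Certification level $b_n$ | Effective smoothness $s$ |
|---|---|---|
| $k=1$ | $n^{-2\alpha/(4\alpha+d)}$ | $\min\{\beta,2\alpha\}$ |
| $2\le k<\infty$ | $\min\{n^{-2\alpha/(4\alpha+d)},n^{-1/4}\}$ | $\min\{\beta,\max\{2\alpha,d/2\}\}$ |
| $k=\infty$ | $n^{-1/2}\log^2n$ | $\beta$ |

Set
$$\rho_n^\star:=n^{-s/(2s+d)}\asymp\max\{n^{-\beta/(2\beta+d)},\,b_n\}.$$

**Theorem 4.1.** If a $k$-draw learner is stable throughout $\mathcal M^\alpha$ and has rate $\rho_n$ on $\mathcal M^\beta$, then $\liminf_n\rho_n/\rho_n^\star>0$.

Stability is assumed separately in each MDP, with no speed or uniformity. It still forces a polynomial slowdown whenever $s<\beta$.

**Theorem 4.2.** Fix $\alpha$, $k$, a positive $\bar\beta\ge\alpha$ and a sequence $1\le\kappa_n\uparrow\infty$. There is a $k$-draw learner with the following properties.

1. It has rate $\kappa_n\rho_n^\star$ on $\mathcal M^\beta$, simultaneously for all positive $\beta\in[\alpha,\bar\beta]$.
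2. In every MDP of $\mathcal M^\alpha$, we have $D(\hat\pi_n)\to0$ and $\hat\eta_n\to\eta^{\pi^\star}$ in probability. The convergence is almost sure if $\sum_j1/\kappa_{2^j}<\infty$.

The learner fits a critic $\hat q$ and computes, from held-out data, a bound $\hat\sigma\ge b_n$ on the order of its error. It then plays
$$\mathcal G_{\hat\tau}\hat q,\qquad\hat\tau=\min\{\kappa_n\hat\sigma,\sqrt{\hat\sigma}\}.\tag{2}$$
Thus $\hat\sigma/\hat\tau\to0$, which is the decoupling condition of [10] with the certified error in place of the second temperature.

For example, take $d=20$, require convergence in all Lipschitz MDPs, and measure performance at $\beta=40$. A learner that need not converge reaches suboptimality $\epsilon$ with about $\epsilon^{-5/2}$ requests. A convergent learner needs about $\epsilon^{-12}$ with trajectories, $\epsilon^{-4}$ with double sampling, and $\epsilon^{-5/2}$ with unlimited resets.

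## 5 Related Work

The nonconvergence example of [3] concerns tie-breaking in one operator, whereas Theorem 3.1 concerns all learning algorithms. Categorical Q-learning converges in finite MDPs with a unique optimal policy [19]. With exact values in finite MDPs, policy convergence is known for entropy regularization [16] and for policy mirror descent [13]. Our target policy and the idea of decoupling are due to [10].

Hussing et al. [8] scale the temperature by the disagreement between critics, so that separate runs behave alike. This is the closest precedent we know for (2). Theorem 3.1 shows that no rule computed from single draws can guarantee convergence to an optimal policy in general. Softmax smoothing also supports inference on optimal values under ties [14, 21], where the target does not depend on how ties are broken. In finite-armed bandits, stable sampling is incompatible with exactly minimax regret [5, 7]. In Theorem 4.1, the exponent itself changes.

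Double sampling is due to Baird [1]. Duan, Jin and Li [6] separate single from double sampling for Bellman error minimization, and resets give advantages under function approximation [15]. In regression, single labels do not permit shrinking distribution-free confidence intervals [2], while paired labels expose the missing second moment [11].

The exponent $2\alpha/(4\alpha+d)$ and the factor of two in smoothness come from nonparametric testing [9] and adaptive confidence balls [4, 17]. We borrow the second-moment method and quadratic error estimates from that literature. Those lower bounds concern guarantees that are uniform over a class. Our reduction shows that convergence of a policy, required one MDP at a time, meets the same barrier. Topological obstructions to consistent estimation go back to Le Cam and Schwartz [12].

## 6 Discussion

We have characterized when optimal policies and their return distributions can be learned convergently, and found the optimal exponents in Hölder classes.

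The results have several limitations. Theorem 3.3 gives no speed and makes no claim of computational efficiency. Our guarantees concern the initial law $\nu$, whereas a known model permits guarantees at every state. Section 4 assumes uniform initial states and bounded transition densities, so it does not address hard exploration. Its lower bound uses that the rate holds on Hölder balls of every radius. We do not determine whether the factor $\kappa_n$ can be removed.

## References

[1] L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.

[2] R. F. Barber. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.

[3] M. G. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.

[4] T. T. Cai, M. G. Low. Adaptive confidence balls. *Ann. Statist.*, 2006.

[5] Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472.

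[6] Y. Duan, C. Jin, Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. ICML, 2021.

[7] B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, K. Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.

[8] M. Hussing, L. d'Aliberti, C. Voelcker, B. Eysenbach, E. Eaton. Behavior-consistent deep reinforcement learning. arXiv:2605.21214.

[9] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] Y. Jhaveri, H. Wiltzer, P. Shafto, M. G. Bellemare, D. Meger. Convergence theorems for entropy-regularized and distributional reinforcement learning. NeurIPS, 2025.

[11] D. D. Johnson, D. Tarlow, D. Duvenaud, C. J. Maddison. Experts don't cheat: learning what you don't know by predicting pairs. ICML, 2024.

[12] L. Le Cam, L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, 1960.

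[13] W. Li, K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626.

[14] N. Lu, E. Lee, R. Ao, D. Simchi-Levi, J. Lu. Optimal value inference for reinforcement learning. arXiv:2609.09981.

[15] Z. Mhammedi, D. J. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.

[16] J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

[17] J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.*, 2006.

[18] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

[19] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, Y. W. Teh. An analysis of categorical distributional reinforcement learning. AISTATS, 2018.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

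[21] J. Whitehouse, Q. Chen, M. Austern, V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

## A Proofs for Section 2

**Proof of Lemma 2.2.** (1) Run $\pi$ and $\pi^\star$ from the same initial state. Couple actions maximally, and use common transitions until the actions differ. The first disagreement occurs at time $t$ with probability at most $\int\|\pi_x-\pi_x^\star\|_{\rm TV}\,d\nu_t^\star$. In that event the returns differ by at most $2B\gamma^t$.

(2) Conditioning $(\mathcal G_\tau q^\star)_x$ on $\mathsf N(x)$ gives $\pi^\star_x$. Their distance is therefore
$$(\mathcal G_\tau q^\star)_x(\mathsf N(x)^c)\le p^{-1}\int_{\mathsf N(x)^c}e^{(q^\star(x,a)-v^\star(x))/\tau}\,d\pi_x^{\rm ref}(a).$$
Apply dominated convergence, first in $a$ and then in $(t,x)$.

(3) Let $u=q'-q$ and $\pi^t=(\mathcal G_\tau(q+tu))_x$ for $t\in[0,1]$. For every Borel set $\mathsf E$,
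$$\Big|\frac d{dt}\pi^t(\mathsf E)\Big|=\frac1\tau\Big|\int(1_{\mathsf E}-\pi^t(\mathsf E))\,u\,d\pi^t\Big|\le\frac1\tau\int|u|\,d\pi^t.$$
Integrate over $t$. For the second bound, use $\pi^t\le e^{2B/\tau}\pi_x^{\rm ref}$. ∎

**Proof of Lemma 2.5.** Truncation changes a return by at most $B\gamma^{m_j}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the truncated returns has uniform error above $m_j^{-1/3}$ with probability at most $2\exp(-2m_j^{1/3})$. These probabilities are summable, and $W_1$ is at most $2B$ times the uniform error. ∎

## B Proofs for Section 3

We first construct the MDPs used in Theorems 3.1 and 4.1. Fix $\varepsilon\in(0,1/6)$ and choose:

- disjoint closed balls $\mathsf K_0,\mathsf K_+,\mathsf K_-$ in $[0,1]^d$, carrying smooth probability densities $u_0,u_+,u_-$;
- a smooth $\phi:[0,1]^d\to[0,1]$ whose support misses the balls, and which equals $1$ on a cube of volume at least $1-\varepsilon$;
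- a smooth reward $r=r(x)\in[-1,1]$ that equals $\pm1$ on $\mathsf K_\pm$ and $0$ on $\mathsf K_0\cup\operatorname{supp}\phi$.

For continuous $f$ with $|f|\le1/2$, define $M_f$ as follows. A distinguished action $1$ has transition density
$$P(\cdot\mid x,1)=(1-\phi(x))u_0+\phi(x)\Big(\frac{1+f(x)}2u_++\frac{1-f(x)}2u_-\Big).$$
Every other action has density $u_0$. If $f\in C^\alpha$, then $M_f\in\mathcal M^\alpha(L)$ with $L$ controlled by $\|f\|_{C^\alpha}$.

The state $X_1$ lies in one of the balls, and $X_t\in\mathsf K_0$ for $t\ge2$. So the return is $r(X_0)+\gamma r(X_1)$, and
$$\operatorname{Sub}(\pi)=\gamma\int\phi\,\big[f_+\,(1-\pi_x(1))+f_-\,\pi_x(1)\big]\,d\nu,\tag{3}$$
where $f_\pm$ are the positive and negative parts of $f$.

Define $S(\eta)=\int\min\{|z|/\gamma,1\}\,d\eta(z)$, which is bounded and $W_1$-Lipschitz. Then
$$S(\eta^\pi)=\int\phi\,\pi_x(1)\,d\nu+\int\min\{|r|/\gamma,1\}\,d\nu.$$
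This does not depend on $f$, so $S(\eta^{\hat\pi_n})$ can be computed from the learner's output.

Let $\mathcal F^\circ$ be the set of smooth $f$ with $\|f\|_{C^\alpha}<1/2$ and $\nu\{f\ne0\}<\varepsilon$. Let $\mathcal F$ be its closure in $C^\alpha$, a complete metric space. For $f\in\mathcal F^\circ$, the set $\{\phi=1,f=0\}$ has measure at least $1-2\varepsilon$. Restricting (3) to it gives, for small $\delta>0$,
$$1-S(\eta^\pi)\le2\varepsilon+\frac{\operatorname{Sub}(\pi)}{\gamma\delta}\ \text{ in }M_{f+\delta},\qquad S(\eta^\pi)\le2\varepsilon+\frac{\operatorname{Sub}(\pi)}{\gamma\delta}\ \text{ in }M_{f-\delta}.\tag{4}$$

Write $\mathbb E_f$ for expectation in $M_f$. In the next result, $b_n$ is given by the table in Section 4, with $b_n=1$ when $(\alpha,k)=(0,1)$.

**Proposition B.1.** Let $\alpha\ge0$ and $k<\infty$. Let $S_n\in[0,1]$ be computed by a $k$-draw learner from $n$ requests. Suppose that for each $f\in\mathcal F^\circ$ there are numbers $\delta_n>0$ such that, along some subsequence,
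$$\delta_n/b_n\to0,\qquad\mathbb E_{f+\delta_n}S_n\ge1-2\varepsilon-o(1),\qquad\mathbb E_{f-\delta_n}S_n\le2\varepsilon+o(1).$$
Then, for all $f$ in a dense $G_\delta$ subset of $\mathcal F$,
$$\liminf_n\mathbb E_fS_n\le3\varepsilon\qquad\text{and}\qquad\limsup_n\mathbb E_fS_n\ge1-3\varepsilon.$$

**Proof.** Let $Q_f^n$ be the law of $n$ independent tuples $(X_i,Y_{i1},\dots,Y_{ik})$. Here $X_i\sim\nu$ and, given $X_i$, the $Y_{ic}$ are independent signs with mean $f(X_i)$.

The first $n$ requests can be simulated from these tuples without knowing $f$. The $i$th request for an initial state returns $X_i$. If its $c$th use plays action $1$, return a sample from $u_{Y_{ic}}$ with probability $\phi(X_i)$, and from $u_0$ otherwise. No other answer depends on $f$, because $\phi$ vanishes at all successor states.

Hence $\mathbb E_fS_n$ is the $Q_f^n$-integral of a fixed function with values in $[0,1]$. It is continuous in $f$, since $\|Q_f^n-Q_g^n\|_{\rm TV}\le nk\|f-g\|_\infty$. The sets
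$$\mathcal U_N=\bigcup_{n\ge N}\{f\in\mathcal F:\mathbb E_fS_n>1-3\varepsilon\}$$
are therefore open.

To show that they are dense, fix $f\in\mathcal F^\circ$ and choose $\theta>0$ with $2^d\theta\le\frac\varepsilon2(\varepsilon-\nu\{f\ne0\})$. Take the random functions $F_n$ of Lemma B.2 along the given subsequence. By Markov's inequality, for large $n$ we have $f+F_n\in\mathcal F^\circ$ with probability at least $1-\varepsilon/2$. By the same lemma, the average of $\mathbb E_{f+F_n}S_n$ over $F_n$ is at least $1-2\varepsilon-o(1)$.

So for large $n$, some realization satisfies both $f+F_n\in\mathcal F^\circ$ and $\mathbb E_{f+F_n}S_n>1-3\varepsilon$. Otherwise that average would be at most $1-5\varepsilon/2$. Since $\|F_n\|_{C^\alpha}\to0$, the function $f$ lies in the closure of $\mathcal U_N$.

The same argument applies to $1-S_n$ and $-\delta_n$. Baire's theorem completes the proof. ∎

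**Proof of Theorem 3.1.** Take $\alpha=0$ and $k=1$. Put $S_n=S(\eta^{\hat\pi_n})$ for part (1), and $S_n=S(\hat\eta_n)$ for part (2). For $f\in\mathcal F^\circ$ and fixed small $\delta$, we have $M_{f\pm\delta}\in\mathcal M^\infty$. In either case, (4) gives
$$\liminf_n\mathbb E_{f+\delta}S_n\ge1-2\varepsilon,\qquad\limsup_n\mathbb E_{f-\delta}S_n\le2\varepsilon.$$
For part (2), we have applied (4) to optimal policies and used that $S$ is Lipschitz.

Letting $\delta=\delta_n$ decrease slowly enough verifies the hypothesis of Proposition B.1. Hence $\mathbb E_fS_n$ diverges for some $f\in\mathcal F$. Since $S$ is bounded and continuous, this rules out convergence in distribution. ∎

**Proof of Theorem 3.3.** In this proof, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\mu$, and $\mu_{\mathsf X}$ is its state marginal.

*Step 1: residuals control errors.* The map $V_\ell$ is monotone, commutes with adding constants and sends $0$ to $0$. So $T_\ell$ is a $\gamma$-contraction in the supremum norm and preserves the functions bounded by $B$. Moreover,
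$$|V_\ell g-V_\ell g'|(x)\le\ell\int|g-g'|(x,\cdot)\,d\pi_x^{\rm ref}\qquad\text{and}\qquad\gamma\,\mu P\le\mu_{\mathsf X}.$$
It follows that $\|T_\ell g-T_\ell g'\|_1\le\ell\|g-g'\|_1$.

Suppose $\ell\ge1/p$. The expression defining $V_\ell q^\star(x)$ equals $z$ when $z\ge v^\star(x)$. When $z<v^\star(x)$, it is at least $z+\ell p(v^\star(x)-z)\ge v^\star(x)$. Thus $V_\ell q^\star=v^\star$ and $T_\ell q^\star=q^\star$. For $|g|\le B$, telescoping gives
$$\|g-q^\star\|_1\le\sum_{t=0}^{\ell-1}\|T_\ell^tg-T_\ell^{t+1}g\|_1+\|T_\ell^\ell g-q^\star\|_\infty\le\ell^\ell\|g-T_\ell g\|_2+2B\gamma^\ell.\tag{5}$$
In the other direction,
$$\|g-T_\ell g\|_2^2\le2B(1+\ell)\|g-q^\star\|_1.\tag{6}$$

*Step 2: the accepted level diverges.* The two successors are conditionally independent, so $\hat E_m(j,\ell)$ is unbiased for $E(j,\ell)=\|g_j-T_\ell g_j\|_2^2$. Its summands lie in $[-4B^2,4B^2]$. By Hoeffding's inequality,
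$$\mathbb P\Big(\max_{j,\ell\le m}|\hat E_m(j,\ell)-E(j,\ell)|>m^{-1/3}\Big)\le2m^2\exp\big(-m^{1/3}/(32B^4)\big).$$
Almost surely, this event occurs only finitely often. From then on, every accepted pair satisfies $E(j,\ell)\le e^{-2\ell^2}$.

For each $\ell\ge1/p$, (6) provides a $j$ with $E(j,\ell)<e^{-2\ell^2}$. That pair is accepted at all sufficiently late stages. So the selected level $\ell$ tends to infinity.

*Step 3: decoupling.* For the selected pair at a late stage, (5) and Lemma 2.2(3) give
$$\int\|(\mathcal G_\tau g_j)_x-(\mathcal G_\tau q^\star)_x\|_{\rm TV}\,d\mu_{\mathsf X}\le\sqrt\ell\,e^{2B\sqrt\ell}\big(\ell^\ell e^{-\ell^2}+2B\gamma^\ell\big)\longrightarrow0.$$
Since $\pi^\star\le p^{-1}\pi^{\rm ref}$, we have $\nu_t^\star\le B(p\gamma)^{-t}\mu_{\mathsf X}$. The same integral against each $\nu_t^\star$ therefore tends to zero. Dominated convergence in $t$ and Lemma 2.2(2) give $D(\mathcal G_\tau g_j)\to0$.

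Each stage almost surely takes finitely many requests. Lemmas 2.2(1) and 2.5 now give the other two limits.

For the last claim, enumerate the rational linear combinations of indicators of dyadic boxes, and truncate them to $[-B,B]$. For every Borel probability measure $\mu$, this list is $L^1(\mu)$-dense among functions bounded by $B$. ∎

**Proof of Corollary 3.4.** An uncountable Borel set is Borel isomorphic to $[0,1]$, so Theorem 3.1 applies to it. If $\mathsf X$ is countable, a state drawn from $\mu_{\mathsf X}$ almost surely has positive mass. Repeated sampling from $\mu_{\mathsf X}$ returns it again after finitely many requests. This supplies the second draw in Definition 3.2. ∎

**Proof of Proposition 3.5.** Let $\mathsf A=\mathsf A_0\cup\mathsf A_1$ be a union of two disjoint compact intervals, and put $c_0=1/2$ and $c_1=1$. Let $f\in C(\mathsf A)$ with $\|f\|_\infty<1/2$. The initial state $x_0$ has reward zero. From it, an action $a\in\mathsf A_i$ leads to a state with reward $\pm c_i$ with probability $(1\pm f(a)/c_i)/2$. The process then moves to an absorbing state with reward zero.

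We have $q^\star(x_0,a)=\gamma f(a)$. With $S_n=(\hat\pi_n)_{x_0}(\mathsf A_1)$, the second moment of $\eta^{\hat\pi_n}$ is $\gamma^2(1+3S_n)/4$. So stability requires $\mathbb E_fS_n$ to converge.

The functions $f$ with $\max_{\mathsf A_0}f=\max_{\mathsf A_1}f$ form a Baire space, on which each $\mathbb E_fS_n$ is continuous. Take such an $f$, an integer $N$ and a small $\delta>0$. Put $g=f+\delta1_{\mathsf A_1}$. Consistency gives an $n\ge N$ with $\mathbb E_gS_n>3/4$.

Under $g$, only countably many actions have positive probability of being played in the first $n$ requests. Choose $a_0\in\mathsf A_0$ outside this set with $f(a_0)>\max f-\delta$. Let $\chi$ be a narrow tent function on $\mathsf A_0$ of height one at $a_0$, and set $g'=g+\chi\cdot(\max g-g)$.

The two maxima of $g'$ are equal, and $\|g'-f\|_\infty\le2\delta$. As the tent narrows, the probability that one of the first $n$ requests falls in its support tends to zero. Hence we can arrange $\mathbb E_{g'}S_n>3/4$.

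Thus $\bigcup_{n\ge N}\{\mathbb E_fS_n>3/4\}$ is open and dense. By symmetry, so is $\bigcup_{n\ge N}\{\mathbb E_fS_n<1/4\}$. Baire's theorem gives an $f$ for which $\mathbb E_fS_n$ diverges. ∎

### B.1 Supplemental Lemma for Section 3

**Lemma B.2.** Let $\alpha\ge0$, $k<\infty$, $f\in\mathcal F^\circ$ and $\theta\in(0,1)$. Let $\delta_n$ be real numbers with $\delta_n/b_n\to0$ along a subsequence. There are random smooth functions $F_n$, each with finitely many possible values, such that along that subsequence:

- $\|F_n\|_{C^\alpha}\to0$, uniformly over realizations;
- $\mathbb E\,\nu\{F_n\ne0\}\le2^d\theta$;
- $\|\mathbb E\,Q^n_{f+F_n}-Q^n_{f+\delta_n}\|_{\rm TV}\to0$.

**Proof.** Put $h=n^{-2/(4\alpha+d)}$ and $c=\delta_n/\theta$. By the definition of $b_n$,
$$c\,h^{-\alpha}\to0,\qquad\text{and also}\quad nc^4\to0\ \text{ if }k\ge2.\tag{7}$$
Choose a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)=1$. Then $\int\psi=1$. Let $\psi_j(x)=\psi(x/h-j)$, let $\xi_j$ be independent Bernoulli$(\theta)$ variables, and set
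$$F_n=c\sum_j\xi_j\psi_j.$$
At most $2^d$ of the $\psi_j$ are nonzero at any point. This gives the second claim. It also gives $\|F_n\|_{C^\alpha}\le C|c|h^{-\alpha}$, which proves the first.

Write $g=f+\delta_n$ and $H=F_n-\delta_n=c\sum_j(\xi_j-\theta)\psi_j$. Then $|H|\le|c|$, and $|g|\le1/2$ for large $n$. Let $H'$ be an independent copy of $H$, and put $w=HH'/(1-g^2)$. For large $n$, $|w|\le2c^2\le1$.

For a sign $Y$ with mean $g$,
$$\mathbb E_Y\Big[\frac{1+Y(g+H)}{1+Yg}\cdot\frac{1+Y(g+H')}{1+Yg}\Big]=1+w.$$
Also, $0\le(1+w)^k\le1+kw+(2^k-2)w^2$. Therefore
$$1+\chi^2\big(\mathbb E\,Q^n_{f+F_n}\,\|\,Q^n_g\big)=\mathbb E\Big(\int(1+w)^kd\nu\Big)^n\le e^{4(2^k-2)nc^4}\;\mathbb E\exp\Big(nk\int w\,d\nu\Big).$$

Given $H'$, we can write $\int w\,d\nu=\sum_j(\xi_j-\theta)a_j$. Here $|a_j|\le2c^2h^d$, and at most $(3/h)^d$ of the $a_j$ are nonzero. Hoeffding's lemma bounds the last expectation by
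$$\exp(3^dk^2n^2h^dc^4)=\exp(3^dk^2c^4h^{-4\alpha}).$$
Since $2^k-2=0$ for $k=1$, (7) shows that the $\chi^2$ divergence tends to zero. So does the total variation distance. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Lemma C.4 gives $\liminf\rho_nn^{\beta/(2\beta+d)}>0$. This settles $k=\infty$.

Let $k<\infty$, and suppose that $\rho_n/b_n\to0$ along a subsequence. Put $\delta_n=\sqrt{\rho_nb_n}$. Along the subsequence, $\delta_n/b_n\to0$ and $\rho_n/\delta_n\to0$.

For each $f\in\mathcal F^\circ$, the MDPs $M_{f\pm\delta_n}$ eventually lie in one class $\mathcal M^\beta(L_f)$. The learner's expected suboptimality in them is thus $O(\rho_n)=o(\delta_n)$. By (4), Proposition B.1 applies to $S_n=S(\eta^{\hat\pi_n})$. The learner is then unstable in some $M_f\in\mathcal M^\alpha$, a contradiction. Hence $\liminf\rho_n/b_n>0$ as well. ∎

For the upper bound, let $\lambda=\nu\otimes\operatorname{Unif}(\mathsf A)$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Write $\bar q$ for the truncation of $q$ to $[-B,B]$, and define
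$$Tq=r+\gamma P\max_a\bar q(\cdot,a).$$
A successor $X'$ of a state–action pair $Z$ yields a *target* $Y=r(Z)+\gamma\max_a\bar q(X',a)$. It lies in $[-B,B]$ and has conditional mean $Tq(Z)$.

For $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal V_h$ consist of the functions that, for each action, are polynomials of degree at most $\lceil\bar\beta\rceil$ on each dyadic cube of side $h$. These spaces are nested and have dimension $O(h^{-d})$. Let $\Pi_h$ be the orthogonal projection onto $\mathcal V_h$, and put
$$\omega(h)=\sup_q\|Tq-\Pi_hTq\|,\qquad t_h=(nh^d)^{-1/2}.$$
Minkowski's inequality gives
$$\omega(h)\le\|r-\Pi_hr\|+B\int\|P(x'\mid\cdot)-\Pi_hP(x'\mid\cdot)\|\,dx'.$$
By Taylor's theorem, $\omega(h)\le Ch^\beta$ on $\mathcal M^\beta(L)$ for $\beta\le\bar\beta$. By dominated convergence, $\omega(h)\to0$ as $h\to0$ in every MDP of $\mathcal M^0$.

Let $h_0$ be the largest dyadic $h\le n^{-2/(4\alpha+d)}$. Constants $C$ may depend on the class parameters, including $L$, but not on $n$, $h$ or $q$.

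**Proof of Theorem 4.2.** We describe a procedure that uses between $n$ and $O(n)$ requests. The learner runs it for $n=2^j$ in turn, starting from a large $j$, and reports the last completed run. This changes the rates only by constants.

*Step 1: the procedure.* Let $\mathcal H$ be the set of dyadic $h\in[h_0,1]$ with $t_h\ge b_n$. For each $h\in\mathcal H$, compute the critic $q_h$ of Lemma C.2. On independent data, compute its certificate $\hat e_h$ from Lemma C.3, and call the associated error variable $W_h$. Let
$$\hat\sigma=\min_{h\in\mathcal H}(\hat e_h+t_h),$$
and let $\hat q=\bar q_h$ for a minimizing $h$. Output the policy (2). Estimate its return distribution by Lemma 2.5 with $\lceil\sqrt n\rceil$ episodes.

*Step 2: $\hat\sigma$ bounds the error.* Let $W=\max_h(W_h-t_h)_+$, so that $W\le\sum_hW_h^2/t_h$. The $t_h$ form a geometric progression bounded below by $b_n$. Hence $\mathbb EW\le Cb_n$. Lemma C.3 gives
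$$\|\hat q-q^\star\|\le C\hat\sigma+W,\qquad\hat\sigma\ge b_n.\tag{8}$$

*Step 3: $\hat\sigma$ is small.* For positive $\beta\in[\alpha,\bar\beta]$, let $h_\beta$ be the largest dyadic $h$ with $t_h\ge\max\{b_n,n^{-\beta/(2\beta+d)}\}$.

We have $h_0\le n^{-1/(2\beta+d)}$, and $t_{h_0}\ge n^{-2\alpha/(4\alpha+d)}\ge b_n$ for large $n$. So $h_\beta\in\mathcal H$. Also, $h_\beta\le n^{-1/(2\beta+d)}$ and $t_{h_\beta}\le C\rho_n^\star$. By Lemmas C.2 and C.3, on $\mathcal M^\alpha(L)$,
$$\hat\sigma\le C\omega(h_\beta)+R,\qquad R\ge0,\qquad\mathbb ER\le C\rho_n^\star.\tag{9}$$

*Step 4: the rate.* On $\mathcal M^\beta(L)$, (9) gives $\mathbb E\hat\sigma\le C\rho_n^\star$. Combining Lemma C.1, (8) and $\hat\tau\le\kappa_n\hat\sigma$ gives $\mathbb E\operatorname{Sub}(\mathcal G_{\hat\tau}\hat q)\le C\kappa_n\rho_n^\star$.

*Step 5: convergence.* Fix an MDP in $\mathcal M^\alpha$, and use (9) with $\beta=\bar\beta$. Its first term tends to zero, and $\mathbb ER$ is summable along $n=2^j$. So $\hat\sigma\to0$ and $\hat\tau\to0$ almost surely. By (8),
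$$\frac{\|\hat q-q^\star\|}{\hat\tau}\le C\big(\kappa_n^{-1}+\sqrt{\hat\sigma}\big)+W\Big(\frac1{\kappa_nb_n}+\frac1{\sqrt{b_n}}\Big).$$
The last term has mean at most $C(\kappa_n^{-1}+\sqrt{b_n})$. It tends to zero in probability, and almost surely if $\sum_j1/\kappa_{2^j}<\infty$. Lemmas C.1, 2.2 and 2.5 complete the proof. ∎

### C.1 Supplemental Lemmas for Section 4

**Lemma C.1.** On $\mathcal M^0(L)$, put $K=L|\mathsf A|$. For bounded $q,q'$ and $\tau>0$,
$$\|Tq-Tq'\|_\infty\le\min\{\gamma\|q-q'\|_\infty,\ K\|q-q'\|\},$$
$$(1+K)^{-1}\|Tq-q\|\le\|q-q^\star\|\le(1+BK)\|Tq-q\|,$$
$$\operatorname{Sub}(\mathcal G_\tau q)\le C(\|q-q^\star\|+\tau),\qquad D(\mathcal G_\tau q)\le C\|q-q^\star\|/\tau+D(\mathcal G_\tau q^\star).$$

**Proof.** The first line follows from $P_{x,a}\le L\nu$ and $\int\max_a|q-q'|\,d\nu\le|\mathsf A|\,\|q-q'\|$.

Since $Tq^\star=q^\star$, the first line gives the left inequality in the second. For the right inequality, contraction gives
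$$\|Tq-q^\star\|_\infty\le B\|Tq-T^2q\|_\infty\le BK\|q-Tq\|.$$

For the third line, note that under any policy each state law is at most $L\nu$. Nonnegativity of relative entropy gives
$$\int q\,d(\mathcal G_\tau q)_x\ge\tau\log\int e^{q/\tau}d\pi^{\rm ref}_x\ge\max_aq(x,a)-\tau\log|\mathsf A|.$$
So the expected one-step loss at $x$ is at most $2\max_a|q-q^\star|(x,a)+\tau\log|\mathsf A|$. Insert this in (1). The bound on $D$ follows from Lemma 2.2(3). ∎

The next lemma is a standard analysis of fitted Q-iteration.

**Lemma C.2.** With $O(n)$ requests, shared by all $h$, a one-draw learner can compute $q_h\in\mathcal V_h$ such that, on $\mathcal M^0(L)$,
$$\|q_h-q^\star\|\le C\omega(h)+R_h,\qquad R_h\ge0,\qquad\mathbb ER_h\le Ct_h.$$

**Proof.** Given $q$, draw $m$ independent pairs $Z_i\sim\lambda$ with targets $Y_i$. Define $\hat T_{h,m}q\in\mathcal V_h$ by
$$\langle\hat T_{h,m}q,u\rangle=\frac1m\sum_iY_i\,u(Z_i)\qquad\text{for all }u\in\mathcal V_h.$$
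Its mean is $\Pi_hTq$. Its covariance operator on $\mathcal V_h$ satisfies
$$0\preceq\Sigma\preceq(B^2/m)I.\tag{10}$$

Let $N=\lceil\sqrt n\rceil$ and $m_i=\lceil n/i^2\rceil$. Start from $q^N=0$, and set $q^{i-1}=\hat T_{h,m_i}q^i$ for $i=N,\dots,1$, using fresh data each time. By (10), the error $e_i=\|q^{i-1}-Tq^i\|$ is at most $\omega(h)$ plus a nonnegative variable of mean at most $Ci\,t_h$.

Put $\Delta_i=\|Tq^i-q^\star\|_\infty$. Then $\Delta_N\le2B$, and Lemma C.1 gives $\Delta_{i-1}\le Ke_i+\gamma\Delta_i$. Hence
$$\|q^0-q^\star\|\le e_1+K\sum_{i=2}^N\gamma^{i-2}e_i+2B\gamma^{N-1}.$$
Take $q_h=q^0$, and note that $\gamma^{N-1}\le Cn^{-1/2}\le Ct_h$. ∎

**Lemma C.3.** With $O(n)$ requests that do not depend on $q$, a $k$-draw learner can compute, for any given $q\in\mathcal V_{h_0}$, a number $\hat e\ge0$ such that, on $\mathcal M^\alpha(L)$,
$$\|\bar q-q^\star\|\le C\hat e+W,\qquad\hat e\le C\|q-q^\star\|+W,$$
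where $W\ge0$ and $\mathbb EW^2\le Cb_n^2$.

**Proof.** We have $\|\bar q-q^\star\|\le\|q-q^\star\|$. By Lemma C.1, it suffices to estimate either $\|Tq-q\|$ or $\|T\bar q-\bar q\|$, up to constant factors and an additive error of mean square $O(b_n^2)$.

In the first two cases, we construct a statistic $U$ with
$$\mathbb EU=e^2,\qquad\operatorname{Var}U\le C(e^2b_n^2+b_n^4)\tag{11}$$
for a suitable $e\ge0$, and set $\hat e=\sqrt{U_+}$. Then $\mathbb E(\hat e-e)^2\le Cb_n^2$. Indeed, use $|\hat e-e|\le|U-e^2|/e$ when $e\ge b_n$, and $(\hat e-e)^2\le|U-e^2|$ otherwise.

*Case 1: $k=1$, or $k<\infty$ and $\alpha\ge d/4$.* Here $b_n=n^{-2\alpha/(4\alpha+d)}$. Let $u=\Pi_{h_0}Tq-q$ and $e=\|u\|$. Then $e$ differs from $\|Tq-q\|$ by at most $\omega(h_0)\le Cb_n$.

Take independent copies $G,G'$ of $\hat T_{h_0,n}q$, and put $U=\langle G-q,G'-q\rangle$. Then $\mathbb EU=e^2$. By (10),
$$\operatorname{Var}U=2\langle u,\Sigma u\rangle+\operatorname{tr}\Sigma^2\le C\big(e^2n^{-1}+h_0^{-d}n^{-2}\big).$$
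Since $n^{-1}\le b_n^2$ and $h_0^{-d}n^{-2}\le Cb_n^4$, (11) holds.

*Case 2: $2\le k<\infty$ and $\alpha<d/4$.* Here $b_n=n^{-1/4}$. Let $e=\|T\bar q-\bar q\|$. Draw $n$ pairs $Z_i\sim\lambda$, with two targets $Y_i,Y_i'$ each, and put
$$U=\frac1n\sum_i(Y_i-\bar q(Z_i))(Y_i'-\bar q(Z_i)).$$
This is unbiased for $e^2$, and its variance is at most $C/n=Cb_n^4$.

*Case 3: $k=\infty$.* Let $u=T\bar q-\bar q$, so that $|u|\le2B$. Consider the $O(\log n)$ levels $z\in\{2B,B,B/2,\dots\}$ with $z\ge b_n$. At level $z$, draw $m_z=\lceil nz^2/\log^2n\rceil$ pairs from $\lambda$. At each pair, average $\lceil96B^2z^{-2}\log n\rceil$ targets. This takes $O(n)$ requests in total.

Let $\hat p_z$ be the fraction of level-$z$ pairs at which the average differs from $\bar q$ by more than $z/2$. Put $\hat e^2=\sum_zz^2\hat p_z$.

By Hoeffding's inequality, with probability $1-O(1/n)$ every level-$z$ average is within $z/4$ of its conditional mean, for all $z$. In that event, $\hat p_z$ lies between the empirical frequencies of $\{|u|>z\}$ and $\{|u|>z/4\}$. Bernstein's inequality then gives, with probability $1-O(1/n)$ and for all $z$,
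$$\lambda\{|u|>z\}\le2\hat p_z+\frac{C\log n}{m_z},\qquad\hat p_z\le2\lambda\{|u|>z/4\}+\frac{C\log n}{m_z}.$$
Multiply by $z^2$ and sum over the levels. We have $\sum_zz^2\log n/m_z\le Cb_n^2$ and, pointwise,
$$u^2\le4\sum_zz^21_{\{|u|>z\}}+4b_n^2,\qquad\sum_zz^21_{\{|u|>z/4\}}\le Cu^2.$$
Thus $\|u\|\le C(\hat e+b_n)$ and $\hat e\le C(\|u\|+b_n)$ outside an event of probability $O(1/n)$. Both $\hat e$ and $\|u\|$ are always bounded by a constant, and $1/n\le b_n^2$. This gives the claim. ∎

**Lemma C.4.** For each $\beta>0$ there are $L$ and $c>0$ such that every learner, for any $k$, satisfies
$$\sup_{\mathcal M^\beta(L)}\mathbb E\operatorname{Sub}(\hat\pi_n)\ge c\,n^{-\beta/(2\beta+d)}.$$

**Proof.** We use Assouad's method [20] on the family of Appendix B. Divide the cube on which $\phi=1$ into $J=\lceil C_0n^{1/(2\beta+d)}\rceil^d$ equal subcubes. Place in each a rescaled copy $\chi_j$ of a fixed nonzero smooth bump with values in $[0,1]$.

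Let $\delta=\frac12J^{-\beta/d}$, and for $y\in\{\pm1\}^J$ put $f_y=\delta\sum_jy_j\chi_j$. These functions are bounded in $C^\beta$, uniformly in $J$ and $y$. Let $\mathbb P_y$ be the law of the interaction and output in $M_{f_y}$, and let $y^j$ be $y$ with coordinate $j$ flipped.

The answer to any one request depends on at most one coordinate of $y$. Flipping that coordinate costs at most $C\delta^2$ in relative entropy. The chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_y\|\mathbb P_{y^j})\le Cn\delta^2.$$
By Pinsker's and Jensen's inequalities, the average of $\|\mathbb P_y-\mathbb P_{y^j}\|_{\rm TV}$ over $(y,j)$ is at most $(Cn\delta^2/J)^{1/2}$. This is at most $1/2$ when $C_0$ is large.

By (3), the losses of any fixed policy on subcube $j$ under $y$ and $y^j$ sum to $\gamma\delta\int\chi_j\,d\nu$. The learner's two expected losses therefore sum to at least
$$\big(1-\|\mathbb P_y-\mathbb P_{y^j}\|_{\rm TV}\big)\,\gamma\delta\int\chi_j\,d\nu.$$
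Summing over $j$ and averaging over $y$ gives expected suboptimality at least $\frac14\gamma\delta\sum_j\int\chi_j\,d\nu$. This is a fixed positive multiple of $\delta\asymp n^{-\beta/(2\beta+d)}$. ∎
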